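\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\aga}{\mathtt{a}}
\newcommand{\agb}{\mathtt{b}}
\newcommand{\py}{\mathsf{y}}
\newcommand{\pz}{\mathsf{z}}

\title{Composing cognitive filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg, an interrogative agenda is an equivalence relation which filters a preference preorder into a new one. We study deliberations in which speakers apply their filters in turn. For two or more speakers on a finite space, we characterize the ways in which the ranking of a menu of options can depend on the speaking order: a dependence occurs exactly when it is computed by a finite automaton and ignores immediate repetitions. Once two different speakers have been heard, all of this behaviour already arises from total dominance on binary scores, with coalitions using the sum rule as speakers, if there is no bound on the number of parameters or on the size of the coalitions. For two such coalitions speaking alternately, deciding whether the verdict on a given pair of options ever settles is \textsc{ExpSpace}-complete. We also determine when two agendas on a finite space reach consensus from every initial preorder. Finally, we show that two laws, added to lattice logic, axiomatize the valid inclusions between composites of filters named by lattice terms.
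\end{abstract}

\section{Introduction}

Formal theories of deliberation keep returning to two questions: whether discussion ends in agreement, and how far its result is controlled by whoever sets the order of business. Bayesian agents with a common prior on a finite state space who announce their beliefs in turn must come to agree \cite{GP82}, although almost any finite conversation can precede the agreement \cite{DLS,GP23}. In spatial voting without a majority equilibrium, a suitable sequence of votes can lead anywhere \cite{McK}. Related questions have been studied for opinion diffusion \cite{CLPT} and for majority dynamics on incomplete preferences \cite{BRT}.

Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg \cite{CMPTW} propose a different account of what participants bring to a deliberation. Building on the partition semantics of questions \cite{GS} and on interrogative epistemology \cite{BBS}, they describe a participant by an \emph{interrogative agenda}, an equivalence relation recording which differences between options the participant disregards. An agenda filters a given preorder into a new one, from which the decision is read off. In their case studies, a single aggregated agenda is applied once. They close by proposing that outcomes be treated as a type of their own, consisting of preorders on which agendas act. They also ask how far participants can enforce particular decisions.

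The present paper develops the theory of this action. Once agendas act on preorders, their actions can be composed: each speaker receives the current order, filters it, and passes it on. We ask which courses such a deliberation can take, whether its result can be predicted, and which laws it obeys.

Our main result, Theorem~\ref{thm:main}, answers the first question for two or more speakers on finite spaces. The \emph{transcript} of a deliberation lists the ranking of a menu of options after every possible speaking order. A transcript must be computable by a finite automaton, and speaking twice in a row must have the same effect as speaking once. We prove that there is no other constraint. Except for speaking orders involving just one speaker, the same freedom is present in the concrete setting of \cite[Sections 4 and 7]{CMPTW}. There, scores are binary, the initial order is total dominance (so the initial ranking is a partial order), and each speaker is a coalition of agents using the sum rule. The parameters and the coalitions depend on the transcript to be realized. It follows that two fixed coalitions can run through any eventually periodic sequence of rankings from the second turn on, and that the final ranking can be an arbitrary function of the order in which the coalitions are heard.

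As to prediction, we show that for two such coalitions speaking alternately it is \textsc{ExpSpace}-complete to decide whether the verdict on two given options ever settles (Theorem~\ref{thm:complexity}). As to laws, we give a complete axiomatization, decidable in polynomial time, of the inclusions between composites of filters whose agendas are built from variables by the meets and joins of the lattice of equivalence relations (Theorem~\ref{thm:logic}).

The obstacle to the first two theorems is that equivalence relations have no direction. Elsewhere, symmetry severely restricts dynamics: symmetric threshold networks have period at most two \cite{GO}, and the hardness theorem of \cite{CLPT} concerns directed networks. We recover a direction by means of a chase around a cycle, in which either player may stop or turn back but loses by doing so. The idea of forcing moves through threats of capture and escape comes from the game of cops and robbers \cite{NW,Qui,Kin}. Here the threats have to be enforced by a single comparison made at the end of the play.

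\paragraph{Structure of this paper.} Section~\ref{sec:prelim} recalls the filter and shows how to encode abstract scenarios under the sum rule. Section~\ref{sec:hiring} revisits a case study of \cite{CMPTW} and gives conditions for consensus. Section~\ref{sec:chase} constructs the chase. We use it in Section~\ref{sec:transcripts} to characterize transcripts, and in Section~\ref{sec:predict} to determine the complexity of prediction. Section~\ref{sec:logic} treats the logic of outcomes, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix our notation for agendas, define the deliberations to be studied, and prove an encoding lemma.

\subsection{Interrogative agendas and preorders}

The \emph{agendas} on a set $W$ of \emph{profiles} are the equivalence relations on $W$. They form a lattice $E(W)$ with meet $\sqcap$ and join $\sqcup$. Following \cite[Section 2.2]{CMPTW}, for a preorder $\leq$ and an agenda $e$ we let
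\[
w\leq_e u\quad\text{iff}\quad\text{for every } w'\in[w]_e \text{ there is } u'\in[u]_e \text{ with } w'\leq u'.
\]
Thus classes are compared in the lower, or Hoare, order. A preorder \emph{prefers} $u$ over $w$ if it contains $(w,u)$ but not $(u,w)$.

\begin{lemma}\label{lem:basic}
For any preorder $\leq$ and agendas $e,f$ on $W$,
\begin{enumerate}
\item $\leq_e$ is a preorder containing $e$, and it depends monotonically on $\leq$;
\item if $e\subseteq{\leq}$, then ${\leq_e}={\leq}$;
\item if $e\subseteq f$, then $(\leq_f)_e={\leq_f}$ and $(\leq_e)_f\subseteq{\leq_f}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1 and 2 follow directly from the definition, and together they give the identity in item 3. For the inclusion, let $w\,(\leq_e)_f\,u$ and $w'\in[w]_f$. Then $w'\leq_e u'$ for some $u'\in[u]_f$, so $w'\leq u''$ for some $u''\in[u']_e\subseteq[u]_f$.
\end{proof}

\subsection{Scenarios and transcripts}

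Throughout, $J$ is a finite set of at least two \emph{speakers}. A \emph{speaking order} is a word $x\in J^*$, and $\varepsilon$ is the empty word. A word is \emph{reduced} if no two consecutive letters are equal.

\begin{definition}
A \emph{scenario} is a tuple $(W,\leq,(e_j)_{j\in J})$, where $W$ is a finite nonempty set, $\leq$ is a preorder on $W$ called the \emph{baseline}, and each $e_j\in E(W)$. The order reached after a speaking order is defined by
\[
{\leq_\varepsilon}:={\leq},\qquad {\leq_{xj}}:=(\leq_x)_{e_j}.
\]
A \emph{menu} is a nonempty set $M\subseteq W$. Its \emph{transcript} is the map sending each $x\in J^*$ to the restriction of $\leq_x$ to $M$.
\end{definition}

Unfolding the definition gives a simulation game. Spoiler starts at $w$, Duplicator starts at $u$, and the letters of $x$ are read \emph{from right to left}. In the round for $j$, Spoiler moves within his $e_j$-class, and then Duplicator moves within hers. She wins if his final position is below hers in the baseline. She has a winning strategy iff $w\leq_x u$.

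Two constructions will be used repeatedly. A subset of $W$ is \emph{closed} if it is a union of $e_j$-classes for every $j$. Since the players cannot leave a closed set, restriction to it commutes with the formation of $\leq_x$. In a finite \emph{product} of scenarios, the baseline and the agendas are defined coordinatewise. Since its classes are products of classes, each $\leq_x$ is coordinatewise as well.

\subsection{Encoding scenarios under the sum rule}

Let $X$ be a finite set of \emph{parameters}. For $Y\subseteq X$, the agenda $e^\Sigma_Y$ on $2^X$ identifies the profiles with the same sum of scores on $Y$. If the members of a coalition care about the sets in a family $\mathcal Y$, then the \emph{distributed agenda} of the coalition is $\bigsqcap_{Y\in\mathcal Y}e^\Sigma_Y$ (cf.~\cite[Sections 4, 5 and 7]{CMPTW}).

\begin{definition}
In a \emph{sum-rule scenario}, $W=2^X$, the baseline is the coordinatewise order (\emph{total dominance}), and each $e_j$ is the distributed agenda of a family $\mathcal Y_j$ of subsets of $X$.

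A scenario is \emph{graded} if its baseline is a partial order and, for each $j$, there is a map $\lambda_j:W\to\mathbb R$ which is constant on $e_j$-classes and satisfies $\lambda_j(w)<\lambda_j(u)$ whenever $w<u$.
\end{definition}

\begin{lemma}\label{lem:encode}
Every graded scenario is isomorphic to the restriction of a sum-rule scenario to a closed set.
\end{lemma}
\begin{proof}
After a small perturbation, we may assume that $\lambda_j$ takes different values on different $e_j$-classes. Take parameters $\pz_v$ and $\py_{j,v}$ for $v\in W$ and $j\in J$. Define the profile $\hat w$ by
\[
\hat w(\pz_v)=1 \text{ iff } v\leq w,\qquad
\hat w(\py_{j,v})=1 \text{ iff } v=w \text{ or } \lambda_j(v)<\lambda_j(w).
\]
By gradedness, $w\leq u$ implies $\hat w\leq\hat u$. The parameter $\pz_w$ gives the converse.

Let $\mathcal Y_j$ consist of the sets
\[
Y_C:=\{\py_{j,v}\mid v\in C\}\qquad\text{and}\qquad
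Y_\xi:=\{\xi\}\cup\{\py_{j,v}\mid \hat v(\xi)=0\},
\]
where $C$ ranges over the $e_j$-classes and $\xi$ over the parameters not of the form $\py_{j,v}$. The sum of $\hat w$ on $Y_C$ is $|C|$, $1$ or $0$, according as $\lambda_j(C)$ is smaller than, equal to or greater than $\lambda_j(w)$. Its sum on $Y_\xi$ is
\[
1+|\{v\mid \hat v(\xi)=0 \text{ and } \lambda_j(v)<\lambda_j(w)\}|.
\]
All these sums depend only on $[w]_{e_j}$.

Conversely, suppose that $p\in 2^X$ has the same sums as $\hat w$. The sums on the sets $Y_C$ force $p$ to agree on all parameters $\py_{j,v}$ with $\hat u$, for some $u\in[w]_{e_j}$. Since $p$ and $\hat u$ have the same sum on $Y_\xi$, they also agree on each remaining parameter $\xi$. So the class of $\hat w$ in $2^X$ is exactly $\{\hat u\mid u\in[w]_{e_j}\}$, as required.
\end{proof}

\section{Taking turns in a hiring committee}\label{sec:hiring}

In this section, we show on a small example that the speaking order matters, and then identify circumstances in which taking turns leads to agreement.

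In the hiring committee of \cite{BBS,CMPTW}, a profile $(w_r,w_p,w_l)$ scores a candidate's references, philosophy and logic. Alan attends to $\{r,p\}$ and Betty to $\{r,l\}$. Suppose that they use the sum rule and speak as a coalition. The only class of their distributed agenda with more than one element is $\{(1,0,0),(0,1,1)\}$. Add a second speaker, Carol, who attends to $p$ alone, and consider the candidates $w=(1,0,0)$ and $u=(1,0,1)$.

If Carol speaks last, the two candidates are tied. If she speaks first, she hands over the order which ranks profiles by $p$. The coalition cannot distinguish $w$ from $(0,1,1)$, which is now ranked highest, whereas $u$ is alone in its class. Hence the coalition prefers $w$ over $u$, although $u$ dominates $w$.

\paragraph{Consensus and the common agenda.} We say that \emph{consensus} holds after $x$ if ${\leq_{xj}}={\leq_x}$ for every $j$. By Lemma~\ref{lem:basic}, this is equivalent to $e_\Diamond\subseteq{\leq_x}$, where $e_\Diamond:=\bigsqcup_j e_j$ is the \emph{common agenda}, computed in $E(W)$.

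\begin{proposition}\label{prop:common}
Let $x$ be a concatenation of at least $|W|$ words, each containing every speaker. Then ${\leq_x}\subseteq{\leq_{e_\Diamond}}$. If each $e_\Diamond$-class has a greatest element, then equality holds, and hence so does consensus.
\end{proposition}
\begin{proof}
In the game for $x$, a player can reach any point of his or her $e_\Diamond$-class, by following a path of length less than $|W|$ and waiting when necessary. Neither player can leave that class. If $w\leq_x u$, letting Spoiler walk to an arbitrary point of $[w]_{e_\Diamond}$ shows that $w\leq_{e_\Diamond}u$. Conversely, if $w\leq_{e_\Diamond}u$, Duplicator wins by walking to a greatest element of her class.
\end{proof}

The hypothesis holds whenever the baseline is total. With total dominance on $2^X$ as baseline, it also holds when every agenda is the kernel of a projection, as in \cite[Section 3]{CMPTW}, because the $e_\Diamond$-classes are then subcubes.

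\paragraph{Consensus from every baseline.} Let $J=\{\aga,\agb\}$, and write $\leq^n$ for the order reached after the first $n$ letters of $\aga\agb\aga\agb\cdots$. Let $\Gamma$ be the bipartite graph with the $e_\aga$-classes on one side and the $e_\agb$-classes on the other, in which intersecting classes are adjacent. A \emph{fold} deletes a vertex $v$ whose neighbours are all adjacent to a single other vertex $v'$. We call $\Gamma$ \emph{dismantlable} if successive folds reduce it to a disjoint union of edges. The next result adapts the characterization of cop-win graphs in \cite{NW,Qui}.

\begin{proposition}\label{prop:dismantle}
Two agendas on a finite set, applied alternately, reach consensus from every baseline iff $\Gamma$ is dismantlable.
\end{proposition}
\begin{proof}
By monotonicity, it suffices to consider the identity baseline. Then $\leq^n$ compares the classes of the last speaker by the relation $\preceq_n$ defined as follows: $\preceq_1$ is equality, and $p\preceq_{n+1}q$ iff each neighbour of $p$ is $\preceq_n$ some neighbour of $q$. These relations increase with $n$. So consensus is reached iff $\Gamma$ is \emph{cop-win}, in the sense that some $\preceq_n$ relates every two vertices on the same side of the same component.

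Let $\Gamma'$ result from a fold, with relations $\preceq'_n$. The map $r:\Gamma\to\Gamma'$ sending $v$ to $v'$ and fixing the other vertices preserves edges, sides and components. Induction on $n$ shows that
\[
p\preceq_n q \text{ and } p\in\Gamma' \ \Rightarrow\ p\preceq'_n r(q),
\qquad\qquad
r(p)\preceq'_n q\ \Rightarrow\ p\preceq_{n+1}q.
\]
For the first implication, apply $r$ to Duplicator's reply. For the second, apply $r$ to Spoiler's move, and use in the base case that each neighbour of $p$ is a neighbour of $r(p)$. Since Duplicator can enter $\Gamma'$ from $v$ in one move, $\Gamma$ is cop-win iff $\Gamma'$ is. Finally, if no fold applies, then $\preceq_2$, and hence every $\preceq_n$, is equality. Such a graph is cop-win iff its components are single edges.
\end{proof}

\section{Deliberation without consensus: A chase}\label{sec:chase}

In this section, we show that agendas can reproduce a game on directed graphs, round for round.

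\begin{definition}
A \emph{system} is a finite nonempty set with relations $\xrightarrow{j}$, for $j\in J$, in which every element has a $j$-successor and a $j$-predecessor for each $j$. A \emph{contest} consists of disjoint systems $A$ and $B$ and relations $R_j\subseteq A\times B$, for $j\in J$. For a nonempty word $x$, we let
\[
\alpha\,R_{xj}\,\beta\quad\text{iff}\quad
\text{whenever } \alpha\xrightarrow{j}\alpha', \text{ there is } \beta' \text{ with } \beta\xrightarrow{j}\beta' \text{ and } \alpha'\,R_x\,\beta'.
\]
\end{definition}

\paragraph{The graph.} Given a contest, take \emph{$A$-nodes} $(t,\alpha)$ and \emph{$B$-nodes} $(t,\beta)$, for $t\in\mathbb Z_7$, $\alpha\in A$ and $\beta\in B$. We call $t$ the \emph{height} of the node. For each transition $\gamma\xrightarrow{j}\gamma'$ and each $t$, take an edge labelled $j$ from $(t,\gamma)$ to $(t+1,\gamma')$. These are the \emph{$A$-edges} and the \emph{$B$-edges}. This defines the \emph{plain} graph of the contest.

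If $B$ has one element, we write $c_t$ for the $B$-node of height $t$. In this case, given elements $\alpha_j\in A$ for $j\in J$, we also consider a \emph{joined} graph. It has two more nodes, $s$ of height $2$ and $d$ of height $0$, and for each $j$ three more edges:
\[
d\xrightarrow{j}c_1,\qquad c_1\xrightarrow{j}s,\qquad s\xrightarrow{j}(3,\alpha_j).
\]
The added nodes and edges count as belonging neither to $A$ nor to $B$. What follows applies to both graphs.

\paragraph{The scenario.} The profiles are the nodes and the edges. For a node $p$, let $\pi_j(p):=p$. For an edge $w$, let $\pi_j(w)$ be its source if its label is $j$, and its target otherwise. Let $e_j$ be the kernel of $\pi_j$. Thus each $e_j$-class contains exactly one node.

Call the $B$-nodes and $B$-edges \emph{high}, and all other profiles \emph{low}. The strict part of the baseline consists of the following pairs.
\begin{itemize}
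\item[(a)] An $A$-edge with label $j$ and source $(t,\alpha)$ lies below the $B$-node $(t',\beta)$ if $t-t'\in\{-1,0,1\}$, or if $t-t'=2$ and $\alpha\,R_j\,\beta$.
\item[(b)] A low profile which is not an $A$-edge lies below every high profile to which it is not $e_j$-equivalent for any $j$.
\end{itemize}
Each pair goes from a low profile to a high one, so this is a partial order. The scenario is graded. Indeed, the only $e_j$-class which can contain both low and high profiles is that of $c_1$ in the joined graph. It contains no $A$-edge, so it is an antichain. We let $\lambda_j$ be $1$ on this class, $0$ on the other low profiles, and $2$ on the other high profiles.

\paragraph{The moves.} For $i\neq j$ and a node $p$, let $N_{ji}(p):=\{\pi_i(w)\mid \pi_j(w)=p\}$. Every profile $w$ is tied with $\pi_i(w)$ in $\leq_{xi}$. Hence, for nodes $p$ and $q$,
\begin{equation}\label{eq:moves}
p\leq_{xij}q\quad\text{iff}\quad
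\text{for every } p'\in N_{ji}(p) \text{ there is } q'\in N_{ji}(q) \text{ with } p'\leq_{xi}q'.
\end{equation}
The elements of $N_{ji}(p)$ arise from three kinds of move. A player may \emph{stay} at $p$, \emph{advance} along an edge labelled $j$, or \emph{retreat} along an edge labelled $i$ which enters $p$. These moves change the height by $0$, $1$ and $-1$, respectively. By the definition of a system, a player at an $A$-node can make each kind of move while remaining among the $A$-nodes, and likewise for $B$-nodes.

The \emph{gap} of a pair of nodes $(p,q)$ is the height of $p$ minus the height of $q$, in $\mathbb Z_7$. The next lemma says that Spoiler is caught when the gap falls to $1$, and escapes when it rises to $3$. At gap $2$, both players must keep advancing.

\begin{lemma}\label{lem:chase}
Take the baseline above, or any larger preorder in which each $A$-edge has the same upper bounds. For every nonempty reduced word $x$ and all nodes $p,q$,
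\begin{enumerate}
\item if $p$ is an $A$-node or $s$, $q$ is a $B$-node, and the gap is $0$ or $1$, then $p\leq_x q$;
\item if $p$ is an $A$-node and the gap is $3$, $4$ or $5$, then $p\not\leq_x q$;
\item if $p=(t,\alpha)$ is an $A$-node, $q\neq d$, and the gap is $2$, then $p\leq_x q$ iff $q$ is a $B$-node $(t-2,\beta)$ with $\alpha\,R_x\,\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the three items simultaneously, by induction on the length of $x$.

Let $x=j$, and let $p$ be an $A$-node. Its $e_j$-class consists of $p$, the edges entering $p$ with a label other than $j$, and the edges leaving $p$ with label $j$. There is at least one such leaving edge. If $q$ is a $B$-node and the gap is $0$, $1$ or $2$, then $p$ and all the entering edges lie below $q$, by (a) and (b). A leaving edge has only itself and the nodes listed in (a) as upper bounds. So, for $q\neq p$, it lies below a member of $[q]_{e_j}$ iff (a) puts it below $q$. This proves all three items for $A$-nodes.

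It remains to treat $p=s$ and $q\in\{c_1,c_2\}$. Let $h$ be the $B$-edge labelled $j$ which leaves $q$, so that $h\in[q]_{e_j}$. Let $w\in[s]_{e_j}$. If $\pi_i(w)$ is a $B$-node, then $i\neq j$ and $w$ is the edge $c_1\xrightarrow{i}s$. In that case $\pi_i(w)=c_1$, while $\pi_i(h)\in\{c_2,c_3\}$. Thus $w$ and $h$ share no class, and $w<h$ by (b).

For the induction step we use \eqref{eq:moves}.

1. If Spoiler moves to an $A$-node or to $s$, Duplicator makes the same kind of move among the $B$-nodes, which preserves the gap. Otherwise he has retreated from $s$ to $c_1$. Then she is at $c_1$ or $c_2$, so she can move to $c_1$ too, and she wins by reflexivity.

2. Spoiler moves to an $A$-node so as to make the gap $4$. After any reply, the gap is $3$, $4$ or $5$.

3. If Spoiler advances, he reaches an $A$-node. By item 2, Duplicator loses unless she advances as well. Her advance restores the gap $2$ and does not end at $d$. If $q$ is not a $B$-node, it ends at an $A$-node, and she loses by the induction hypothesis. If $q=(t-2,\beta)$ is a $B$-node, the induction hypothesis shows that she can answer all his advances iff $\alpha\,R_x\,\beta$. Finally, if $q$ is a $B$-node and Spoiler stays or retreats, he ends at an $A$-node or at $s$. She then advances to a $B$-node, making the gap $1$ or $0$, and wins by item 1.
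\end{proof}

\section{Characterizing the transcripts}\label{sec:transcripts}

In this section, we prove the main theorem. We first use the joined graph to build two options whose comparison is governed by a given regular language.

\begin{lemma}\label{lem:switch}
For every regular language $K\subseteq J^*$, there is a graded scenario with profiles $s,d$ such that, for every reduced word $x$ of length at least two,
\begin{equation}\label{eq:switch}
d\leq_x s,\qquad\text{and}\qquad s\leq_x d\ \text{ iff }\ x\in K.
\end{equation}
For each $j$, the profiles $s$ and $d$ lie in different $e_j$-classes, and $\lambda_j$ is nonnegative and vanishes at both. If gradedness is not required, \eqref{eq:switch} can be arranged for all nonempty reduced words.
\end{lemma}
\begin{proof}
Take a deterministic finite automaton which recognizes $K$ when reading from right to left. Let $Q$ be its set of states, $q_0$ its initial state, and $\delta$ its transition function. Let $A:=Q\cup\{*\}$, with transitions $\alpha\xrightarrow{j}\delta(\alpha,j)$ for $\alpha\in Q$, and $*\xrightarrow{j}\alpha$ for all $\alpha\in A$. The element $*$ only serves to supply predecessors. Let $B:=\{\bullet\}$, and let $\alpha\,R_j\,\bullet$ hold iff $\alpha\in Q$ and $\delta(\alpha,j)$ is accepting. Put $\alpha_j:=\delta(q_0,j)$. For nonempty $x$, we then have $\alpha_j\,R_x\,\bullet$ iff $xj\in K$.

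Consider the scenario of the joined graph. Its classes and the maps $\lambda_j$ are as stated, and
\[
N_{ji}(d)=\{d,c_1\},\qquad N_{ji}(s)=\{c_1,s,(3,\alpha_j)\}.
\]
By (b), both elements of $[d]_{e_j}$ lie below the edge $c_1\xrightarrow{j}c_2$, so $d\leq_j c_1$. By \eqref{eq:moves} and induction, $d\leq_x c_1$ for every nonempty reduced $x$: Duplicator stays at $c_1$. Since $c_1\in N_{ji}(s)$, it follows that $d\leq_{xij}s$ for every reduced word $xij$.

For the other comparison, $c_1\leq_{xi}c_1$, and $s\leq_{xi}c_1$ by Lemma~\ref{lem:chase}.1. So only Spoiler's move to $(3,\alpha_j)$ matters. The reply $d$ loses by Lemma~\ref{lem:chase}.2. By Lemma~\ref{lem:chase}.3, the reply $c_1$ wins iff $\alpha_j\,R_{xi}\,\bullet$, that is, iff $xij\in K$.

For the last assertion, let $Z$ consist of $s$, $d$, and all the added edges except the edges $s\xrightarrow{j}(3,\alpha_j)$ with $j\notin K$. Enlarge the baseline by putting each element of $Z$ below every profile. The elements of $Z$ were minimal, so the result is a preorder, and profiles outside $Z$ keep their upper bounds. The argument above therefore still applies. Moreover, $[d]_{e_j}\subseteq Z$, while $[s]_{e_j}\subseteq Z$ iff $j\in K$. This gives \eqref{eq:switch} for $x=j$.
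\end{proof}

Let $O$ be a map from $J^*$ to the preorders on a finite set. We call $O$ \emph{regular} if each of its fibres is a regular language. We call it \emph{stutter-invariant} if $O(xjjy)=O(xjy)$ for all words $x,y$ and all $j\in J$.

\begin{thm}\label{thm:main}
Let $|J|\geq 2$, let $M$ be a finite nonempty set, and let $O$ be a map from $J^*$ to the preorders on $M$.
\begin{enumerate}
\item $O$ is the transcript of $M$ in some scenario iff $O$ is regular and stutter-invariant.
\item If $O$ is regular and stutter-invariant and $O(\varepsilon)$ is a partial order, then $M$ can be identified with a menu in a sum-rule scenario whose transcript agrees with $O$ on $\varepsilon$ and on every word containing two different speakers.
\end{enumerate}
\end{thm}
\begin{proof}
A transcript is stutter-invariant by Lemma~\ref{lem:basic}.3. It is regular because the finitely many preorders on $W$ are the states of an automaton computing $\leq_x$.

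We prove the converse of item 1 together with item 2. By stutter-invariance, only reduced words need to be considered. For $U\subseteq M$, let
\[
K_U:=\{x\in J^*\mid U \text{ is not upward closed under } O(x)\}.
\]
This is a finite union of fibres of $O$, so it is regular. Apply Lemma~\ref{lem:switch} to each $K_U$, using the graded version for item 2 and the other version for item 1. Let $P$ be the product of these scenarios. For $m\in M$, let $\bar m\in P$ have $U$-th coordinate $s$ if $m\in U$, and $d$ otherwise.

Let $x$ be a word covered by Lemma~\ref{lem:switch}. By \eqref{eq:switch}, $\bar m\leq_x\bar n$ iff $x\in K_U$ for every $U$ containing $m$ but not $n$. This says that every $O(x)$-upward closed set containing $m$ contains $n$. Therefore
\begin{equation}\label{eq:product}
\bar m\leq_x\bar n\quad\text{iff}\quad (m,n)\in O(x).
\end{equation}

Next we install $O(\varepsilon)$. For item 1, let $T:=P$. For item 2, grade $P$ by the sums $\lambda_j$ of the gradings of its factors, and let $T:=\{u\in P\mid \lambda_j(u)>0 \text{ for all } j\}$. In both cases, $T$ is upward closed, and $\bar m\leq u\neq\bar m$ implies $u\in T$. Add each $m\in M$ to $P$ as a new profile, placing it in the $e_j$-class of $\bar m$ for every $j$. Extend the baseline by $O(\varepsilon)\cup(M\times T)$. The result is a preorder, and a partial order in the case of item 2.

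The comparisons between $e_j$-classes in $\leq_j$ are unchanged. None is gained, because old profiles lie only below old profiles. None is lost either. Indeed, if the class of $\bar m$ was below a different class $C$, then $\bar m\leq u$ for some $u\in C$, so $u\in T$ and $m\leq u$. Thus the new $\leq_j$ is the inverse image of the old one under the map which fixes $P$ and sends $m$ to $\bar m$. This map sends classes onto classes, so by induction the same holds for every $\leq_x$ with $x\neq\varepsilon$. Together with \eqref{eq:product}, this proves item 1.

For item 2, it suffices by Lemma~\ref{lem:encode} to show that the enlarged scenario is graded. The factors $U=\{m\}$ show that the profiles $\bar m$ lie in different $e_j$-classes. Since $\lambda_j\geq0$ vanishes on these classes, their old members are minimal in $P$. Choose a map $\mu:M\to(-\infty,0]$ which is strictly increasing for $O(\varepsilon)$, and change the value of $\lambda_j$ on the class of $\bar m$ to $\mu(m)$. The resulting map is strictly increasing on $P$, on $M$, and from $M$ to $T$, as required.
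\end{proof}

\begin{remark}
The restriction on words in item 2 cannot simply be dropped. In a sum-rule scenario, $w\leq_j u$ implies that the sum of $w$ on each $Y\in\mathcal Y_j$ is at most that of $u$. So two options tied in $\leq_j$ are $e_j$-equivalent, and are therefore tied in every $\leq_{xj}$.
\end{remark}

\begin{corollary}\label{cor:chaos}
Let $M$ be a finite nonempty poset. In each of the following cases, there is a sum-rule scenario with the stated property in which $M$ is a menu, ordered by total dominance.
\begin{enumerate}
\item Given an eventually periodic sequence $(Q_n)_{n\geq2}$ of preorders on $M$, two coalitions speaking alternately rank $M$ by $Q_n$ after $n$ turns, for every $n\geq2$.
\item Given $k\geq2$ and a preorder $Q_\sigma$ on $M$ for each ordering $\sigma$ of $k$ coalitions, hearing the coalitions once each in the order $\sigma$ results in $Q_\sigma$.
\end{enumerate}
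\end{corollary}
\begin{proof}
Let $O(\varepsilon)$ be the order of $M$. Give $O$ the prescribed values on the reduced words concerned, and let it be equality on all other reduced words. The stutter-invariant extension of this map is regular, so Theorem~\ref{thm:main}.2 applies.
\end{proof}

For instance, two coalitions which never change their agendas can prefer one candidate for ten turns, then a candidate whom the first dominates for the next ten, and so on forever.

\section{Predicting the outcome}\label{sec:predict}

In this section, we use the plain graph to show that two coalitions can carry out arbitrary computations in exponential space. A sum-rule scenario is given as input by listing $X$ and the families $\mathcal Y_\aga$ and $\mathcal Y_\agb$. Recall that $\leq^n$ is the order after $n$ alternating turns.

\begin{thm}\label{thm:complexity}
Given a sum-rule scenario with two speakers and two profiles $w,u$, each of the following problems is \textsc{ExpSpace}-complete under polynomial-time reductions.
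\begin{enumerate}
\item Is the restriction of $\leq^n$ to $\{w,u\}$ eventually constant?
\item Does $\leq^n$ prefer $u$ over $w$ for all sufficiently large $n$?
\end{enumerate}
\end{thm}
\begin{proof}
The current order and the next speaker take $b:=4^{|X|}+1$ bits to store, and can be updated in exponential space. Turns $2^b$ to $2^{b+1}$ lie on the eventual cycle and exhaust it. So both problems are in \textsc{ExpSpace}.

\emph{The machine.} Fix a deterministic one-tape machine which decides a given language in exponential space. Modify it so that, on reaching its answer, it erases the tape and returns to cell $0$. It then remains in a new state $h$ if it has accepted, and alternates between $h$ and another new state otherwise. For a given input, run it on a cyclic tape $\mathbb Z_L$, where $L\geq4$ is a sufficiently large power of two with polynomially many digits. Recording the head and the state in the tape alphabet $S$, we may describe one step by a local rule $f:S^3\to S$.

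The \emph{window} at a cell $c$ is the triple $\omega=(\omega_{-1},\omega_0,\omega_1)$ of the contents of $c-1,c,c+1$. Let $\omega^*$ be the blank window with the head at its centre in state $h$. If the input is accepted, the window at $0$ is eventually always $\omega^*$. Otherwise, it is eventually $\omega^*$ at exactly every second step.

\emph{The contest.} We check the computation backwards, as is done for alternating automata over one letter \cite{JS}. Both speakers have the same transitions, and $\delta$ ranges over $\{-1,0,1\}$. Let $A:=\mathbb Z_4$, with transitions $\alpha\to\alpha+\delta$. Let $B:=(\mathbb Z_L\times S^3)\cup\{*,\dagger\}$, with transitions
\[
(c,\omega)\to(c+\delta,\omega')\quad\text{whenever } f(\omega')=\omega_\delta,
\]
and with $*\to\beta$ and $\beta\to\dagger$ for every $\beta\in B$. Let $R_\aga=R_\agb$ consist of the pairs $(\alpha,(c,\omega))$ such that $c\equiv\alpha\pmod 4$ and $\omega$ is the initial window at $c$. Clearly $\alpha\,R_x\,\dagger$ never holds. We claim that, for $x$ of length $n+1$,
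\[
\alpha\,R_x\,(c,\omega)\quad\text{iff}\quad c\equiv\alpha\ (\mathrm{mod}\ 4) \text{ and } \omega \text{ is the window at } c \text{ at time } n.
\]
The case $n=0$ is the definition, so let $n\geq1$. If $c\not\equiv\alpha$, then $c+2$ is a successor of $\alpha$ in $\mathbb Z_4$. It is congruent to no $c+\delta$, so it cannot be matched. If $c\equiv\alpha$, the successor $\alpha+\delta$ can be matched only by $(c+\delta,\omega')$, where $\omega'$ is the window at $c+\delta$ at time $n-1$. This is a successor of $(c,\omega)$ iff $\omega_\delta$ is the content of $c+\delta$ at time $n$. The claim follows.

In the scenario of the plain graph, let $w$ be the $A$-node $(2,0)$, and let $u$ be the $B$-node $(0,(0,\omega^*))$. By Lemma~\ref{lem:chase}.3, $w\leq^{n+1}u$ iff the window at $0$ at time $n$ is $\omega^*$. The sets $W_0$ of low profiles and $W_1$ of high profiles are closed, and no high profile is below a low one. So $u\leq^n w$ never holds. Hence both questions have a positive answer iff the input is accepted.

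\emph{The encoding.} Since $W_1$ is exponentially large, we need a more economical encoding than Lemma~\ref{lem:encode}. The set $W_0$ has constant size, and the elements of $W_1$ have binary codes of polynomial length. In polynomial time, we can build a circuit of negations and conjunctions which, on the code of $q$, tests whether $q\in W_1$ and computes $\pi_\aga(q)$ and $\pi_\agb(q)$. For each $v\in W_0$, we also include a wire $\nu_v$ which has value $1$ iff $v\not<q$.

Take a variable for each wire $\xi$, and a variable $\bar\xi$ with the equation $\xi+\bar\xi=1$. A negation gate is described by an equation of the same form. For a gate $\gamma=\xi\wedge\zeta$, take three new variables and the equations
\[
\bar\xi+\gamma+\gamma_1=1,\qquad \bar\zeta+\gamma+\gamma_2=1,\qquad \gamma+\gamma_1+\gamma_2+\gamma_3=1.
\]
For given values of $\xi$ and $\zeta$, these have exactly one solution in $\{0,1\}$, and in it $\gamma=\xi\wedge\zeta$. Finally, require the membership wire to equal $1$. We obtain a set $V$ of variables, covered by a family $\mathcal E$ of subsets, such that the $\{0,1\}$-assignments with sum $1$ on each member of $\mathcal E$ correspond bijectively to $W_1$. Distinct solutions are incomparable, because $\mathcal E$ covers $V$.

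Let $X:=V\cup\{\py_v,\pz_v\mid v\in W_0\}$. For $q\in W_0$, let $\hat q$ be $1$ exactly on $\py_q$ and $\pz_q$. For $q\in W_1$, let $\hat q$ be the corresponding solution on $V$, let it be $1$ on every $\py_v$, and let it be $1$ on $\pz_v$ iff $v<q$. Then $q\mapsto\hat q$ is an order embedding. Let $\mathcal Y_j$ consist of
\begin{itemize}
\item[(i)] the members of $\mathcal E$, and the singletons of the output wires for $\pi_j$;
\item[(ii)] the sets $\{\py_v\mid v\in C\}$, for the $e_j$-classes $C\subseteq W_0$;
\item[(iii)] the sets $\{\pz_v,\nu_v\}\cup\{\py_{v'}\mid v'\neq v\}$, for $v\in W_0$.
\end{itemize}
The sum of $\hat q$ on a set of type (iii) is $1$ if $q\in W_0$, and $|W_0|$ if $q\in W_1$. So all the sums of $\hat q$ depend only on $[q]_{e_j}$.

Conversely, let $p\in2^X$ have the same sums as $\hat q$. If $q\in W_0$, then $p$ vanishes on $V$, and is $1$ on exactly one $\py_{q'}$, where $q'\in[q]_{e_j}$. If $q\in W_1$, then $p$ is $1$ on every $\py_v$, and on $V$ it is the solution for some $q'\in[q]_{e_j}$. In either case, the sums of type (iii) force $p=\widehat{q'}$. Thus the image of the embedding is a closed set isomorphic to our scenario, and the reduction is complete.
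\end{proof}

\begin{remark}
Apply the reduction to a machine which runs a counter of $2^n$ bits before accepting. This gives sum-rule scenarios of size polynomial in $n$ in which two options are incomparable after each of the first $2^{2^n}$ turns, although one of them is eventually preferred for good.
\end{remark}

\section{The logic of outcomes}\label{sec:logic}

So far, no relation between the agendas of different speakers has been prescribed. In this section, we allow agendas to be formed from one another by meets and joins, and determine the resulting laws.

\emph{Agenda terms} are built from variables by $\sqcap$ and $\sqcup$, without constants. We write $e\sqsubseteq f$ if $e\leq f$ holds in all lattices. An \emph{outcome term} is a finite word of agenda terms. A \emph{model} is a preordered set $(W,\leq)$, possibly infinite, with an agenda assigned to each variable. Agenda terms are evaluated in $E(W)$, and an outcome term $x$ denotes the preorder $\leq_x$ obtained by applying its letters from left to right. The sequent $x\vdash y$ \emph{holds} in the model if ${\leq_x}\subseteq{\leq_y}$.

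A sequent is \emph{derivable} if it follows by reflexivity and transitivity from the following axioms, in which $x,y$ are arbitrary outcome terms and $e\sqsubseteq f$:
\[
\text{(F1)}\quad x\,f\,e\,y\dashv\vdash x\,f\,y,\qquad\qquad
\text{(F2)}\quad x\,e\,f\,y\vdash x\,f\,y.
\]

\begin{thm}\label{thm:logic}
For outcome terms $x$ and $y$, the following are equivalent, and can be decided in polynomial time:
\begin{enumerate}
\item $x\vdash y$ is derivable;
\item $x\vdash y$ holds in every model;
\item $x\vdash y$ holds in every sum-rule scenario, with the variables as speakers.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:basic} shows that 1 implies 2, and 2 clearly implies 3. Assume 3. Restriction to a closed set commutes with $\sqcap$ and $\sqcup$, so by Lemma~\ref{lem:encode} the sequent holds in every graded scenario. Number the letters in the order in which they are played: $x=e_m\cdots e_1$ and $y=f_n\cdots f_1$. By (F1), we may assume that $f_i\not\sqsubseteq f_{i+1}$ for all $i<n$. We prove:
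\begin{itemize}
\item[($\ast$)] $x=x_n\cdots x_1$, where every letter of $x_i$ is $\sqsubseteq f_i$, and some letter $e$ of $x_i$ also satisfies $f_i\sqsubseteq e$.
\end{itemize}
This suffices. Indeed, (F1) and (F2) delete the letters of $x_i$ on either side of $e$, and then give $e\vdash e\,f_i\vdash f_i$. Moreover, $\sqsubseteq$ is decidable in polynomial time \cite{FJN}, and hence so is ($\ast$), by dynamic programming.

\emph{Links.} A \emph{frame} is a finite nonempty set with an agenda assigned to each variable. The evaluation of agenda terms commutes with finite products of frames. It also commutes with gluing two frames at one point $z$, where each variable is assigned the equivalence relation generated by its two values. For joins this is clear. For meets, note that the generated relation is unchanged within each frame, and relates points of different frames iff both are related to $z$.

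By a theorem of Sachs \cite{Sac}, an identity which holds in $E(Z)$ for every finite $Z$ holds in all lattices (see also \cite{PT}). So if $e\not\sqsubseteq f$, some frame has a pair in $e$ but not in $f$. Fix a letter $e$ of $xy$. Take the product of such frames over all letters $f$ of $xy$ with $e\not\sqsubseteq f$, together with a two-element frame in which all agendas are total. We obtain a \emph{link} for $e$: a frame with two distinct points, its \emph{poles}, which are related by a letter $f$ iff $e\sqsubseteq f$.

Let $T$ be a finite tree whose edges are labelled by letters of $xy$. Form the frame $T^\sharp$ by replacing each edge with a string of $2(m+n)+3$ copies of the link for its label, glued pole to pole. The two ends of an edge are then related by its label.

Consider a sequence $v_0,\dots,v_k$ in $T^\sharp$, with $k\leq m+n$. Each point lies in at most two copies of any one string, so every string has a copy containing no $v_i$. Cutting one such copy out of each string divides $T^\sharp$ into pieces, each containing exactly one node of $T$. Let $\bar v_i$ be the node in the piece of $v_i$. If $v_i$ is a node, then $\bar v_i=v_i$, and otherwise $\bar v_i$ is an end of the string containing $v_i$. Furthermore:
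\begin{itemize}
\item[($\ast\ast$)] if $v_{i-1}$ and $v_i$ are related by a letter $f$, then every edge between $\bar v_{i-1}$ and $\bar v_i$ has a label $\sqsubseteq f$.
\end{itemize}
This is because both poles of the copy cut out of such an edge separate $v_{i-1}$ from $v_i$, and so they are related by $f$.

\emph{The scenario.} Let $T$ be the tree of depth $n$ with root $p_0$ in which each node of depth $i-1$ has $m+1$ children, attached by edges labelled $f_i$. Let $G:=T^\sharp$. The \emph{branch} of a node $p\neq p_0$ consists of the points on the string from its parent to $p$, other than the parent, and of all points beyond $p$.

Let $T'$ be the tree of all sequences $(g_0,\dots,g_t)$ in $G$ with $t\leq m$, $g_0=p_0$, and $(g_{k-1},g_k)\in e_k$ for $1\leq k\leq t$. The edge which appends $g_t$ is labelled $e_t$. Let $W$ be the disjoint union of $G$ and $H:=(T')^\sharp$. Put $g<h$ iff $h=(g_0,\dots,g_m)$ and $g=g_m$. This scenario is graded by the map which is $0$ on $G$ and $1$ on $H$.

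From the position $(p_0,(p_0))$, Duplicator wins the game for $x$ by recording Spoiler's moves. Hence she also has a winning strategy in the game for $y$. Let $v_0,\dots,v_n$ be her positions when she uses it against the following play. Before round $i$, Spoiler is at a node $p_{i-1}$ of depth $i-1$. Let $h$ be $v_{i-1}$ if this is a node of $T'$, and otherwise let $h$ be the longer of the two sequences at the ends of its string. Spoiler moves to a child $p_i$ of $p_{i-1}$ whose branch contains no entry of $h$. This is possible because the $m+1$ branches are disjoint and do not contain $p_0$.

Since Duplicator wins, $v_n=(g_0,\dots,g_m)$ with $g_m=p_n$. If $n=0$, this forces $m=0$, and ($\ast$) holds. Otherwise, form the nodes $\bar g_t$ of $T$ and $\bar v_i$ of $T'$ as above.

For $1\leq i\leq n$, let $t_i$ be the least $t$ such that $\bar g_t$ is $p_i$ or a descendant of $p_i$. Then $1\leq t_1\leq\dots\leq t_n\leq m$, the point $g_{t_i}$ lies in the branch of $p_i$, and $f_i\sqsubseteq e_{t_i}$ by ($\ast\ast$).

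For $1\leq t\leq m$, let $r(t)$ be the least $i$ such that all of $\bar v_i,\dots,\bar v_n$ have $(g_0,\dots,g_t)$ as an initial segment. Then $1\leq r(1)\leq\dots\leq r(m)\leq n$, and $e_t\sqsubseteq f_{r(t)}$ by ($\ast\ast$). By Spoiler's choice of $p_i$, the point $g_{t_i}$ is not an entry of $\bar v_{i-1}$. Hence $r(t_i)\geq i$.

In particular $r(t_n)=n$. Suppose that $r(t_{i+1})=i+1$. Then $r(t_i)$ is $i$ or $i+1$, and the second case would give $f_i\sqsubseteq e_{t_i}\sqsubseteq f_{i+1}$, contrary to our assumption. So $r(t_i)=i$ for all $i$. Letting $x_i$ consist of the letters $e_t$ with $r(t)=i$ proves ($\ast$).
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have determined which courses a deliberation on a finite space can take when the filters of \cite{CMPTW} are composed, how hard its verdicts are to predict under the sum rule, and which inclusions between composites are valid. If everybody keeps speaking, agreement is guaranteed when the baseline is total, or when it is total dominance on $2^X$ and the agendas are kernels of projections. For coalitions using the sum rule, no such guarantee survives. Several questions remain.

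\paragraph{Small coalitions.} The coalitions in Theorems~\ref{thm:main} and~\ref{thm:complexity} grow with the behaviour to be realized. We do not know whether coalitions of bounded size suffice when scores are binary.

\paragraph{Other filters.} Our results concern the one-sided filter of \cite{CMPTW}, which is one of many ways of lifting a preference to sets (cf.~\cite{Cha}). The choice matters. Suppose that $w\leq_e u$ also required each member of $[u]_e$ to lie above some member of $[w]_e$. Write $\langle e\rangle U$ for the union of the classes meeting $U$, and $[e]U$ for the union of those contained in $U$. The filtered order is then the largest preorder for which $\langle e\rangle U$ and $[e]U$ are upward closed whenever $U$ was. If $U$ is a union of $e_\agb$-classes, then
\[
\langle e_\aga\rangle U=\langle e_\aga\rangle[e_\agb]\langle e_\aga\rangle U
\qquad\text{and}\qquad
[e_\aga]U=[e_\aga]\langle e_\agb\rangle[e_\aga]U,
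\]
and symmetrically with the speakers exchanged. So, for this filter, ${\leq^{n+2}}\subseteq{\leq^n}$ for $n\geq2$, and each of two alternating speakers eventually settles on one order. It would be interesting to know what happens with three speakers.

\paragraph{Related agendas in the long run.} Theorem~\ref{thm:main} covers all speaking orders at once, for unconstrained agendas. Theorem~\ref{thm:logic} covers lattice terms, for one pair of speaking orders at a time. A common generalization would characterize the transcripts of agendas which form a prescribed finite lattice. By Proposition~\ref{prop:common}, it would have to relate long alternations of agendas to their join.

\end{document}
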